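# A Short Proof of the Signal-to-Noise Rate in Variational Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational objectives built from Sequential Monte Carlo are usually trained with a gradient that ignores resampling. Moretti, Wang, Wu and Pe'er (2019) state an expansion for the signal-to-noise ratio of this gradient with $K$ particles and deduce the rate $\mathcal O(\sqrt K)$. We give a short proof of that rate under weaker hypotheses. Their expansion is false as printed, so we prove a corrected one with the same orders of error in $K$. It requires a stronger integrability condition, and we show by example that the original condition does not suffice. The argument consists of a collision count, a Chernoff bound and one algebraic identity.

## 1 Introduction

State space models explain a time series through a hidden dynamical system. A common way to fit them is to maximize the expected logarithm of a Sequential Monte Carlo (SMC) likelihood estimate. Whether more particles help depends on the signal-to-noise ratio (SNR) of the gradient. Without resampling, the SNR for proposal parameters decays like $K^{-1/2}$ (Rainforth et al., 2018).

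Proposition 1 of Moretti et al. (2019a), which we call the *original statement*, treats the case with resampling. It asserts an explicit expansion of the SNR and, as a consequence, the rate $\mathcal O(\sqrt K)$. Its proof expands each logarithm in a Taylor series, estimates the omitted resampling gradient, and bounds the covariances between time steps.

This paper makes three contributions. We prove a corrected expansion by writing the gradient as a sum of ratios of unbiased estimators, which avoids both the logarithms and the resampling gradient. We prove the rate $\mathcal O(\sqrt K)$ using only first and second moments, with no assumption on the resampling bias. Finally, we show that the printed expansion cannot be proved: its mean and variance are both incorrect, and its hypotheses are too weak for any expansion of this form.

Section 2 reviews earlier work, Section 3 states the results, Section 4 gives the counterexamples and Section 5 concludes. The proofs are in the Appendix.

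## 2 Related Work

The objective and its biased gradient come from Maddison et al. (2017), Le et al. (2018) and Naesseth et al. (2018). The only proof of the original statement that we know is that of Moretti et al. (2019a), repeated in Moretti et al. (2019b). Corenflos et al. (2021, Proposition 4.1) identify the limit of the mean gradient for model parameters, which agrees with our $\mu$ below. For independent samples, Daudel & Roueff (2024) and Deligiannidis et al. (2024) obtain moment asymptotics for such ratios under an inverse moment condition.

A second line of work studies general particle systems. Del Moral, Patras & Rubenthaler (2009) expand their moments over coalescent trees, for weights bounded above and below; see also Cérou et al. (2011). The identity behind our Lemma 1 is theirs, as is the use of centering to remove low-order terms. We reprove what we need without enumerating trees. Our $\sigma^2$ has the usual form of an SMC asymptotic variance (Del Moral, 2004; Chopin, 2004), and conditional fourth moments of weights appear as a hypothesis in Mbalawata & Särkkä (2014). What we add is a short passage from these unnormalized moments to the mean and variance of the gradient, with no upper or lower bound on the weights.

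## 3 Methods

### 3.1 Preliminaries

#### 3.1.1 State Space Models

Fix the observations $\mathbf x_{1:T}$ and the parameters, and let $\nabla$ be the derivative in any one parameter of the model or proposal. Write $Z_t=p(\mathbf x_t\mid\mathbf x_{1:t-1})$ and $Z=\prod_tZ_t$. Constants, including those in $\mathcal O(\cdot)$, may depend on the model and on $T$, but not on $K$.

After reparameterization, a proposed trajectory is a function of a path $\xi_t=(\epsilon_1,\dots,\epsilon_t)$ of independent noise variables. The incremental weight $w_t>0$ is therefore a function of $\xi_t$, and we differentiate it with the noise held fixed. The proposal may depend on all the observations. Set

$$\ell_t=\nabla\log w_t,\qquad v_t=w_t/Z_t,\qquad W_t=v_1\cdots v_t,$$

so that $\mathbb EW_t=1$. Empty products equal one. For a function $f$ of $\xi_t$ and $s\le t$, define

$$\eta_t(f)=\mathbb E[W_{t-1}f],\qquad Mf=\mathbb E[f\mid\xi_{t-1}],\qquad Q_sf=\mathbb E[v_s\cdots v_{t-1}f\mid\xi_s].$$

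These expectations concern a single path without resampling.

#### 3.1.2 Sequential Monte Carlo

SMC starts from $K$ independent copies of $\xi_1$. Given the past $\mathcal F_{t-1}$, each particle $\xi_t^k$ independently selects a parent with probability proportional to its weight and appends fresh noise. A superscript $k$ denotes evaluation at particle $k$. Put

$$\eta_t^K(f)=\frac1K\sum_{k=1}^Kf(\xi_t^k),\qquad \Pi_t=\prod_{s\le t}\eta_s^K(v_s),\qquad \Gamma_t(f)=\Pi_{t-1}\,\eta_t^K(f).$$

The last factor of $\Pi_{t-1}$ cancels the normalization of the selection probabilities. Hence

$$\mathbb E[\Gamma_t(f)\mid\mathcal F_{t-1}]=\Gamma_{t-1}(v_{t-1}Mf),\qquad \mathbb E\Gamma_t(f)=\eta_t(f),\qquad \mathbb E\Pi_t=1. \tag{1}$$

Bounding each selection probability by one gives, by induction,

$$\mathbb E\sum_kf(\xi_t^k)\le K^t\,\mathbb Ef\qquad(f\ge0). \tag{2}$$

In particular, almost sure properties of a single path hold for every particle.

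### 3.2 Gradient Estimator and Signal-to-Noise Ratio

Differentiating the log-likelihood estimate with the ancestors fixed gives

$$\Delta_K=\sum_{t=1}^TR_t,\qquad R_t=\frac{\eta_t^K(w_t\ell_t)}{\eta_t^K(w_t)},\qquad \mathrm{SNR}_K=\frac{|\mathbb E\Delta_K|}{\sqrt{\operatorname{Var}\Delta_K}}.$$

The SNR is defined when $0<\operatorname{Var}\Delta_K<\infty$.

The original statement assumes that $w_t^1$ and $\nabla w_t^1$ have finite fourth moments and nonzero variances. Since their laws depend on $K$, we read "finite" as "bounded in $K$". It claims that

$$\mathrm{SNR}_K=\frac{|\nabla\log Z+b_0+\mathcal O(1/K)|}{\sqrt{V_0/K+\mathcal O(T^2/K^2)}}, \tag{3}$$

where, with $a_{t-1}^1$ the index of the parent of $\xi_t^1$,

$$b_0=\sum_{2\le t<t'\le T}\mathbb E\Big[\tfrac12\nabla v_{t-1}^1\,(v_{t'}^1-1)^2\,\Big|\,a_{t-1}^1=1\Big],$$

$$V_0=\sum_t\mathbb E(\nabla v_t^1)^2+\sum_{t\ne t'}\sqrt{\operatorname{Var}\nabla v_t^1\,\operatorname{Var}\nabla v_{t'}^1}.$$

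It then concludes that $\mathrm{SNR}_K=\mathcal O(\sqrt K)$ if $b_0=\mathcal O(1)$.

To state the corrected expansion, let $B_t=1+w_t+|\nabla w_t|+|\ell_t|$.

**Condition (M).** Either (a) $M(B_t^4)$ is bounded for every $t$, or (b) $\mathbb EB_t^{4T}<\infty$ for every $t$.

Case (a) asks for fourth moments uniformly in the parent. Case (b) includes models with Gaussian noise, bounded weights and $\ell_t$ of polynomial growth.

**Proposition 1.** *Assume (M), and define*

$$\mu_t=\eta_t(v_t\ell_t),\quad d_t=v_t(\ell_t-\mu_t),\quad h_s=\sum_{t\ge s}Q_sd_t,\quad \mu=\sum_t\mu_t,\quad \sigma^2=\sum_s\eta_s(h_s^2).$$

*Then*

$$\mathbb E\Delta_K=\mu+\mathcal O(1/K),\qquad \operatorname{Var}\Delta_K=\sigma^2/K+\mathcal O(1/K^2).$$

*If every $\ell_t$ is almost surely constant, then $\Delta_K$ is deterministic. Otherwise $\sigma>0$ and*

$$\mathrm{SNR}_K=\frac{|\mu+\mathcal O(1/K)|}{\sqrt{\sigma^2/K+\mathcal O(1/K^2)}}=\frac{|\mu|}{\sigma}\sqrt K+\mathcal O(K^{-1/2}). \tag{4}$$

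The quotient rule gives $\mu=\nabla\log Z+\sum_t\eta_t(\nabla v_t)$. Thus (4) replaces $b_0$ by $\sum_t\eta_t(\nabla v_t)$ and $V_0$ by $\sigma^2$. The SNR has exact order $\sqrt K$ if $\mu\ne0$, and is $\mathcal O(K^{-1/2})$ otherwise.

The rate in the original statement needs neither (M) nor the assumption on $b_0$.

**Proposition 2.** *If $\sup_K\mathbb E[(w_t^1)^2+|\nabla w_t^1|]<\infty$ for every $t$, then $\mathrm{SNR}_K=\mathcal O(\sqrt K)$ over all $K$ for which it is defined.*

## 4 Counterexamples

Each example satisfies the hypotheses of the original statement, and the derivative is taken at $\theta=0$. The last three use the transition as proposal and specify the weights directly. This is legitimate because any positive function of the state is the value at zero of a centered Gaussian emission density with state-dependent variance.

### 4.1 The Mean

Take $T=2$, $z_0=0$, $z_t\sim\mathcal N(z_{t-1},1)$ and $x_t\sim\mathcal N(z_t+\theta,1)$. Let the proposal be the normalized product of the transition and an $\mathcal N(0,2)$ encoder, which is the form used by Moretti et al. The weights are bounded and $\ell_t=x_t-z_t$, so (M) holds. Since $\mu_t=\mathbb E[x_t-z_t\mid x_{1:t}]$ under the model, Gaussian conditioning gives

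$$\mu=\frac{x_1}2+\frac{2x_2-x_1}5,\qquad \nabla\log Z=\frac{2x_1+x_2}5.$$

The sum defining $b_0$ is empty, and $V_0$ is bounded away from zero and infinity.

For $\mathbf x=(2,-4)$ we have $\nabla\log Z=0$ and $\mu=-1$. Eq. (3) predicts $\mathcal O(K^{-1/2})$, but the SNR has order $\sqrt K$. For $\mathbf x=(4,-3)$ we have $\nabla\log Z=1$ and $\mu=0$, and the two rates are exchanged. The original proof goes wrong in its Eq. (46), which takes the conditional mean of $\eta_t^K(w_t)$ given earlier particles to be $Z_t$.

### 4.2 The Variance

Let a fair sign $S$ be drawn at time one and kept in the state. Let the $U_t$ be independent and uniform on $\{1/2,3/2\}$, and put $w_t=e^\theta U_t(1+\theta S)$. Then $\mu=\nabla\log Z=T$, $b_0=0$, $\nabla v_t=U_tS$ and $h_s=(T-s+1)U_sS$. For $T\ge2$,

$$\sigma^2=\tfrac54\sum_{j=1}^Tj^2>\tfrac54T^2=V_0,$$

so $V_0$ is not even an upper bound.

The remainder in (3) also cannot have a constant independent of $T$. Here $\tilde R_t=R_t-1$ is a martingale starting from zero, with $\mathbb E[\tilde R_t^2\mid\mathcal F_{t-1}]=q+(1-q)\tilde R_{t-1}^2$ and $q=\operatorname{Var}R_1=5/(4K)+\mathcal O(K^{-2})$. Therefore

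$$\operatorname{Var}\Delta_K=\sum_{s,t\le T}\big[1-(1-q)^{\min(s,t)}\big],$$

whose second-order term has size $T^4/K^2$.

### 4.3 Small Weights

The original hypotheses do not ensure that $\Delta_K$ has a finite mean. Take $T=1$, $\epsilon\sim\mathcal N(0,1)$ and

$$w=e^{-\epsilon^4}\big(2+\sin(\theta\epsilon^2e^{\epsilon^4})\big).$$

Both $w=2e^{-\epsilon^4}$ and $\nabla w=\epsilon^2$ have all moments. For $r>0$, all $K$ noise variables lie in $[r,r+1]$ with probability at least $(2\pi)^{-K/2}e^{-K(r+1)^2/2}$, and then $\Delta_K\ge r^2e^{r^4}/2$. Since $\Delta_K\ge0$, letting $r\to\infty$ gives $\mathbb E\Delta_K=\infty$ for every $K$. This is why (M) includes $\ell_t$.

### 4.4 Persistent Large Weights

Even for bounded $\ell_t$, marginal fourth moments do not give variance $\mathcal O(1/K)$. Take $T=5$. Let $X$ equal $y_n=2^{n!}$ with probability proportional to $y_n^{-9}$, and let $S$ be an independent fair sign. Both are drawn at time one and kept, and $w_t=X(1+\theta S)$. All weights exceed one, so (1) gives $\mathbb E(w_t^1)^4=\mathbb E(\nabla w_t^1)^4\le\mathbb EX^{t+3}<\infty$.

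Put $\lambda=y_n/y_{n-1}$ and $K=\lambda^5$. With probability $K^{-4/5+o(1)}$, one initial particle has $X=y_n$ and all the others have smaller values. On this event, let $p_t$ and $r_t$ be its descendants' shares of the population and of the weight. Then $p_1=1/K$, $r_t\ge\frac12\min(1,\lambda p_t)$, and $Kp_{t+1}$ is conditionally binomial with mean $Kr_t$. By induction and Chebyshev's inequality, with probability tending to one, $p_{t+1}\ge r_t/2$ for $t<5$ and $r_t\ge(\lambda/4)^t/K$ for $t\le5$.

Given the weights and ancestry, $\Delta_K$ is a linear combination of independent fair signs. On the event just described, one coefficient is at least $r_5\ge4^{-5}$. Hence $\operatorname{Var}\Delta_K\ge K^{-4/5+o(1)}$ along this sequence. This is why (M) asks for conditional or higher moments.

## 5 Conclusion

The rate $\mathcal O(\sqrt K)$ holds under weaker assumptions than those originally made. The accompanying expansion holds once its constants and integrability condition are corrected, and it shows that the SNR grows exactly when $\mu\ne0$. All results are for a fixed horizon $T$.

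## Appendix

Besides the inequalities of Markov and Hölder, we use two classical facts.

- **Chernoff.** A sum of independent $[0,1]$-valued variables with total mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.
- **Marcinkiewicz–Zygmund** (for Proposition 2 only). Independent centered variables satisfy $\mathbb E(\sum_kY_k^2)^{1/2}\le C\,\mathbb E|\sum_kY_k|$ with an absolute constant $C$.

### A. Counting Collisions

**Lemma 1.** *Assume (M). For $i\le m$, let $f_i$ be a function of $\xi_{t_i}$ with $|f_i|\le CB_{t_i}$ and $\eta_{t_i}(f_i)=0$. Then*

$$\mathbb E\prod_{i=1}^m\Gamma_{t_i}(f_i)=\begin{cases}\dfrac1K\displaystyle\sum_{s\le\min(t_1,t_2)}\eta_s(Q_sf_1\cdot Q_sf_2)+\mathcal O(K^{-2}),&m=2,\\[3mm] \mathcal O(K^{-2}),&m=3,4.\end{cases}$$

*Proof.* We replace the $K$ particles by $m$ walkers, with walker $i$ active at times $1,\dots,t_i$. At each time, every active walker appends fresh noise to its path and draws an independent uniform label in $\{1,\dots,K\}$. Walkers with equal labels then all adopt the path of the lowest-numbered one among them. Call this transition $P$.

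At its new position, walker $i$ collects the factor $v_t$ if $t<t_i$, and $f_i$ if $t=t_i$. Let $G_t$ be the product of the factors collected at time $t$.

Given the labels, each position at time $t$ is an earlier position extended by fresh noise, and has the law of $\xi_t$. Hölder's inequality gives

$$\mathbb E\Big[\prod_t|G_t|\,\Big|\,\text{labels}\Big]\le C. \tag{5}$$

In case (a), apply it conditionally to the at most four factors at each time. In case (b), apply it once to all the factors, of which there are at most $4T$. This bound does not use centering, so with one walker it also shows that $\mu_t$ is finite.

We claim that

$$\mathbb E\prod_i\Gamma_{t_i}(f_i)=\mathbb E\prod_tG_t. \tag{6}$$

By multilinearity and (5), it suffices to prove this for nonnegative, uncentered $f_i$. Let $\langle H\rangle_t$ be the average of $H$ over all assignments of generation-$t$ particles to the active walkers, with repetition allowed. Then $\prod_i\Gamma_{t_i}(f_i)=\prod_t\langle G_t\rangle_t$.

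A uniform assignment at time $t+1$ is a draw of labels, and distinct labels give conditionally independent particles. It therefore has the same conditional law as letting each walker select a parent by weight and then applying $P$. Each continuing walker contributes a factor $\eta_t^K(v_t)$ to $\langle G_t\rangle_t$, which cancels the normalization of its selection. So for $H\ge0$,

$$\langle G_t\rangle_t\;\mathbb E\big[\langle H\rangle_{t+1}\mid\mathcal F_t\big]=\langle G_t\cdot PH\rangle_t.$$

Applying this from the last time back to the first proves (6).

Now condition on the labels. A walker that never shares its label is independent of the others and contributes the factor $\eta_{t_i}(f_i)=0$. Say that a *collision* occurs whenever a walker repeats the current label of a lower-numbered one. Two or more collisions occur with probability at most $\binom{4T}2(3/K)^2$, and so contribute $\mathcal O(K^{-2})$ by (5). A single collision involves only two walkers, which settles $m=3,4$.

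For $m=2$, the event that the only collision is at time $s$ has probability $1/K+\mathcal O(K^{-2})$. On it, the discarded path contributes $\mathbb EW_{s-1}=1$, and the walkers continue independently from the retained path. The conditional expectation is $\eta_s(Q_sf_1\cdot Q_sf_2)$. $\square$

We apply the lemma to

$$N_t=\Gamma_t(d_t),\qquad N=\sum_tN_t,\qquad \delta_t=\Pi_t-1=\sum_{s\le t}\Gamma_s(v_s-1).$$

Since $\eta_t(d_t)=\eta_t(v_t-1)=0$, we have $\mathbb EN=0$ and

$$\mathbb EN^2=\frac{\sigma^2}K+\mathcal O(K^{-2}),\qquad \mathbb E[NN_t\delta_t]=\mathcal O(K^{-2}),\qquad \|N_t\|_4+\|\delta_t\|_4=\mathcal O(K^{-1/2}). \tag{7}$$

### B. Small Denominators

**Lemma 2.** *Let $f\ge0$ be a function of $\xi_t$ that is not almost surely zero. There is $c\in(0,1)$ such that $\Pr(\Gamma_t(f)<c)\to0$. Under (M), this probability is $\mathcal O(K^{-5})$.*

*Proof.* Put $g_t=\min(1,f)$ and $g_s=\min(1,v_sMg_{s+1})$ for $s<t$. Let $X_s=\Gamma_s(g_s)$, $X_0=\mathbb Eg_1>0$ and $c=2^{-t}X_0$. By (1), $\mathbb E[X_s\mid\mathcal F_{s-1}]\ge X_{s-1}$. Chernoff's bound for $\sum_kg_s(\xi_s^k)$ gives

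$$\Pr(X_s<X_{s-1}/2\mid\mathcal F_{s-1})\le\exp\big(-KX_{s-1}/(8\Pi_{s-1})\big).$$

If $\Gamma_t(f)<c$, then $X_t<c$. There is then a first $s$ with $X_s<X_{s-1}/2$, and it satisfies $X_{s-1}\ge c$. Hence

$$\Pr(\Gamma_t(f)<c)\le t\,e^{-cK^{1/4}/8}+\sum_{s<t}\Pr(\Pi_s>K^{3/4}).$$

Apply Markov's inequality, using $\mathbb E\Pi_s=1$ in general and $\mathbb E\delta_s^4=\mathcal O(K^{-2})$ under (M). $\square$

### C. Proof of Proposition 1

*Proof.* By definition, $R_t-\mu_t=N_t/\Pi_t$. Setting $\rho_t=N_t/\Pi_t-N_t$ gives the exact decomposition

$$\Delta_K=\mu+N+\sum_t\rho_t,\qquad \rho_t=-\frac{N_t\delta_t}{\Pi_t}=-N_t\delta_t-\rho_t\delta_t. \tag{8}$$

**1. Remainder.** Since $R_t$ is a weighted average, $\mathbb ER_t^4\le\mathbb E\max_k|\ell_t^k|^4=\mathcal O(K)$. In case (a), this follows by bounding the maximum by the sum. In case (b), Eq. (2) bounds the expectation by $(K^t\,\mathbb E|\ell_t|^{4T})^{1/T}$.

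Take $c$ from Lemma 2 for $\Pi_t=\Gamma_t(v_t)$. If $\Pi_t\ge c$, then $|\rho_t|\le|N_t\delta_t|/c$. Otherwise $|\delta_t|\le1$, so $|\rho_t|\le|R_t-\mu_t|$. Thus

$$\mathbb E\rho_t^2\le c^{-2}\|N_t\|_4^2\|\delta_t\|_4^2+\sqrt{\mathbb E(R_t-\mu_t)^4\,\Pr(\Pi_t<c)}=\mathcal O(K^{-2}). \tag{9}$$

**2. Expectation.** Since $\mathbb EN=0$, Eqs. (8) and (9) give $\mathbb E\Delta_K=\mu+\mathcal O(1/K)$.

**3. Variance.** By (7), (9) and the last identity in (8),

$$|\mathbb E[N\rho_t]|\le|\mathbb E[NN_t\delta_t]|+\|N\|_4\|\delta_t\|_4\|\rho_t\|_2=\mathcal O(K^{-2}).$$

Therefore

$$\operatorname{Var}\Delta_K=\mathbb EN^2+2\sum_t\mathbb E[N\rho_t]+\operatorname{Var}\sum_t\rho_t=\frac{\sigma^2}K+\mathcal O(K^{-2}).$$

If every $\ell_t$ is constant, so is every $R_t$. Otherwise let $t$ be the last time at which $\ell_t$ is not constant. Then $h_t=d_t$ is not almost surely zero, so $\sigma>0$ and (4) follows. $\square$

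### D. Proof of Proposition 2

*Proof.* Let $f\ge0$ be not almost surely zero. By Lemma 2 and $\mathbb E\Pi_{t-1}=1$,

$$1/\eta_t^K(f)=\Pi_{t-1}/\Gamma_t(f)\quad\text{is bounded in probability as }K\to\infty. \tag{10}$$

Write $s_K^2=\operatorname{Var}\Delta_K$.

**1. Expectation.** The numerators $\eta_t^K(\nabla w_t)$ are bounded in $L^1$. By (10), $\Delta_K$ is bounded in probability, so its medians are bounded. A mean lies within one standard deviation of any median, so $\mathrm{SNR}_K\le1+C/s_K$.

**2. Variance.** It remains to bound $\sqrt K\,s_K$ below. For i.i.d. integrable $Y_1,\dots,Y_K$ with average $\bar Y$, the Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities give $\mathbb E|Y_1-\mathbb EY_1|\le C\sqrt K\,\mathbb E|\bar Y-\mathbb EY_1|$. Since $|\mathbb EY_1|\le\mathbb E|\bar Y|$, it follows that

$$\mathbb E|Y_1|\le C'\sqrt K\,\mathbb E|\bar Y|. \tag{11}$$

As $s_K>0$, there is a last time $t$ at which $\ell_t$ is not constant. The variable $u=\mathbb E\Delta_K-\sum_{s\ne t}R_s$ is then $\mathcal F_{t-1}$-measurable. Apply (11), conditionally on $\mathcal F_{t-1}$, to $Y_k=w_t^k(\ell_t^k-u)$, whose average is $\eta_t^K(w_t)(\Delta_K-\mathbb E\Delta_K)$. Taking expectations and using Cauchy–Schwarz,

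$$\mathbb E\,\eta_t^K\big(w_t|\ell_t-u|\big)\le C'\sqrt K\,\|w_t^1\|_2\,s_K. \tag{12}$$

Choose $a<a'$ so that $\{\ell_t\le a\}$ and $\{\ell_t\ge a'\}$ both have positive probability. Whatever the value of $u$,

$$\eta_t^K\big(w_t|\ell_t-u|\big)\ge\frac{a'-a}2\min\big\{\eta_t^K(w_t\mathbf 1_{\ell_t\le a}),\ \eta_t^K(w_t\mathbf 1_{\ell_t\ge a'})\big\}.$$

By (10), for large $K$ the right side exceeds a positive constant with probability at least $1/2$. Eq. (12) now bounds $\sqrt K\,s_K$ away from zero. $\square$
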